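# Optimal controlled decay of a one-dimensional generalized Burgers–Huxley equation with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how fast a control acting on a proper subinterval can bring the one-dimensional generalized Burgers–Huxley equation with exponential memory to a steady state. Let $-\nu_0$ be the accumulation point of the linearized spectrum, and suppose that the reaction rate $\beta\gamma$ exceeds $\nu_0$. In three cases we prove that the best decay is $\exp(-\nu_0t+(c_*+o(1))t^\theta)$, and we determine $c_*$. Around zero, $\theta=1/3$. Around a positive steady state, with nonlinearity exponent $\delta\ge2$, we find $\theta=1/2$ if the control does not reach the outflow end. If it does, and the steady state has non-zero slope at the inflow end, then $\theta=(\delta-1)/(3\delta-1)$. The upper bounds hold when the state and its memory start near equilibrium. The lower bounds hold for generic $H^1_0$ data and every control. For $\delta=1$, smooth, positive, non-resonant steady states with non-zero boundary slopes lose at most a power of $t$. All results concern the full nonlinear equation.

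**Keywords.** Generalized Burgers–Huxley equation with memory; Optimal decay; Distributed control; Non-constant steady state.

**MSC Classification (2020).** 93D23 · 93C20 · 35R09 · 34E20

## 1. Introduction

The generalized Burgers–Huxley equation (GBHE) combines diffusion, nonlinear convection and a bistable reaction. When the diffusion has memory, a localized control cannot make its solutions decay arbitrarily fast. The limiting exponential rate depends only on the diffusion and the kernel. We show that the next term in the exponent also depends on the reaction, the convection, the steady state and the position of the control.

### 1.1. Model problem

Let $\Omega=(0,1)$, let $\mathcal O=(x_1,x_2)\subsetneq\Omega$ be a non-empty interval, and put $V=H^2(\Omega)\cap H^1_0(\Omega)$. We study

$$
\begin{cases}
y_t-\eta y_{xx}-\kappa z_{xx}+\alpha y^\delta y_x+g(y)=f_\infty+u\chi_{\mathcal O}&\text{in }\Omega\times(0,\infty),\\
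z_t+\lambda z=y&\text{in }\Omega\times(0,\infty),\\
y=z=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in H^1_0(\Omega),\quad z(0)=z_0\in V.
\end{cases}\tag{1.1}
$$

Here $g(y)=\beta y(y^\delta-1)(y^\delta-\gamma)$, with $\alpha,\beta,\eta,\kappa,\lambda>0$, $\gamma\in(0,1)$, $\delta\in\mathbb N=\{1,2,\dots\}$ and $f_\infty\in L^2(\Omega)$. The choice $z_0=0$ gives the GBHE with kernel $e^{-\lambda t}$ studied by Akram, Bag and Mohan [2].

A *control* is any $u\in L^2_{\rm loc}([0,\infty);L^2(\mathcal O))$. Solutions are strong: for every $T>0$,
$$y\in L^2(0,T;V)\cap H^1(0,T;L^2(\Omega)),\qquad z\in H^1(0,T;V).$$
A *steady state* is a solution $y_\infty\in V$ of
$$-(\eta+\kappa/\lambda)y_\infty''+\alpha y_\infty^\delta y_\infty'+g(y_\infty)=f_\infty .$$

Throughout, we write
$$\nu_0=\lambda+\frac\kappa\eta,\qquad K=\frac{\kappa}{\eta^2},\qquad a=\beta\gamma-\nu_0,\qquad b=\alpha y_\infty^\delta,$$
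$$\mathcal E(t)=\|y(t)-y_\infty\|_{H^1}+\|z(t)-y_\infty/\lambda\|_{H^2}.$$

Our question is how much must be lost relative to the critical decay $e^{-\nu_0t}$.

**Definition 1.1.** The steady state $y_\infty$ is *stabilizable with loss $\Theta(t)$* if there are $\rho,C>0$ such that, whenever $\mathcal E(0)\le\rho$, some control gives a solution with
$$\mathcal E(t)+\|u\|_{L^2(t,\infty;L^2(\mathcal O))}\le C\,\Theta(t)\,e^{-\nu_0t}\,\mathcal E(0)\quad\text{for all }t\ge0 .$$
Its *optimal loss* is $\exp(c_*t^\theta)$ if both of the following hold.

- **(U)** For every $c>c_*$, it is stabilizable with loss $\exp(ct^\theta)$.
- **(L)** For every $z_0\in V$, the set of $y_0$ for which some control gives $\|y(t)-y_\infty\|_{H^1}=O(e^{-\nu_0t+ct^\theta})$ with some $c<c_*$ is meagre in $H^1_0(\Omega)$.

Property (L) restricts neither the size of the data nor the size or form of the control.

### 1.2. Literature survey

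Da Prato and Lunardi [7] characterized stabilizability of linear parabolic integro-differential equations by a condition of Hautus type. Akram and Mitra [3] stabilized the viscous Burgers equation with memory locally, at every rate below $\nu_0$.

The closest work is [2], which treats the GBHE in dimensions one to three. It obtains every rate below $\nu_0$ around zero, and every rate below $\lambda$ around small non-constant steady states. This discrepancy is pointed out in [2, Remark 5.7]. Boundary controls are considered in [4].

It is known that an accumulation point of eigenvalues limits the rates achievable by bounded feedback. See [14, 15] for heat equations with memory and [5] for linearized compressible flow. For the failure of null controllability in the presence of memory, see [8, 9, 16].

These works concern exponential rates or finite time. We know of no earlier determination of a subexponential correction to the best controlled decay for such equations, even linear ones.

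Several of our tools have earlier counterparts. Solving sideways in the space variable is the idea of the flatness method [10]. Testing with exponentially localized adjoint eigenfunctions is familiar from control with vanishing viscosity [6, 11]. The resonance that appears for $\delta=1$ is of the type found by Ackerberg and O'Malley [1].

### 1.3. Methodology, contributions and novelty

The functions $w=y-y_\infty$ and $v=z-y_\infty/\lambda$ satisfy

$$
w_t-\eta w_{xx}-\kappa v_{xx}+(bw)_x+g'(y_\infty)w=N(w)+u\chi_{\mathcal O},\qquad v_t+\lambda v=w. \tag{1.2}
$$

Here, for suitable polynomials $Q_1,Q_2$,

$$
N(w)=\big(w^2Q_1(y_\infty,w)\big)_x+w^2Q_2(y_\infty,w). \tag{1.3}
$$

We use the shifted Laplace transform $\hat w(s)=\int_0^\infty e^{(\nu_0-s)t}w(t)\,dt$. If $v(0)=0$, then $(s-\kappa/\eta)\hat v=\hat w$, and (1.2) becomes

$$
P(s)\hat w=\tau\big(w(0)+\widehat{N(w)}+\hat u\chi_{\mathcal O}\big), \tag{1.4}
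$$

where

$$
P(s)W=W''+\tau\big((bW)'+a_sW\big),\qquad \tau=\frac Ks-\frac1\eta,\qquad a_s=g'(y_\infty)-\nu_0+s .
$$

Note that $a_0=a$ on $\partial\Omega$. The effective viscosity $-1/\tau$ vanishes at $s=0$ and is negative for small $s>0$. We show that the optimal loss is governed by the least possible growth, as $s\to0$, of holomorphic solutions of (1.4) outside $\mathcal O$.

For $a>0$, our main results are the following.

| Steady state | Further assumptions | Optimal loss | Theorem |
|---|---|---|---|
| $y_\infty=0$ | none; put $L=\max\{x_1,1-x_2\}$ | $\exp\big(\tfrac32(aKL^2t/4)^{1/3}\big)$ | 4.2 |
| $y_\infty>0$ in $\Omega$ | $\delta\ge2$, $x_2<1$ | $\exp\big(2(Kt\int_{x_2}^1b)^{1/2}\big)$ | 5.2 |
| $y_\infty>0$ in $\Omega$ | $\delta\ge2$, $x_2=1$, $y_\infty'(0)>0$ | $\exp\big(c_*t^{(\delta-1)/(3\delta-1)}\big)$ | 5.4 |

For $\delta=1$, Theorem 5.6 gives at most a polynomial loss around smooth, positive, non-resonant steady states with non-zero boundary slopes. Thus a non-constant steady state can be either slower or faster than zero, depending on $\delta$ and on the position of the control.

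Proposition 5.1 gives a subexponential loss for every steady state and all parameter values. In one dimension, this removes the restriction to rates below $\lambda$ in [2], provided controls more general than static feedbacks are allowed (Remark 5.7).

The sign of $a$ has a spectral meaning. The characteristic polynomial of each mode in [2, Theorem 2.2] equals $-a\kappa/\eta$ at $-\nu_0$. So for $a>0$, infinitely many eigenvalues lie to the right of $-\nu_0$. Part (c) of that theorem therefore needs $a<0$; this does not affect stabilization at rates below $\nu_0$.

### 1.4. Preliminaries and notations

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $b_\pm=\max\{\pm b,0\}$. The $L^2$ norm is $\|\cdot\|$, and $\|W\|_s=\|W\|_{H^2}+|s|\,\|W\|$. Primes on functions of the space variable denote space derivatives. For $A,p,t>0$,

$$
\min_{\sigma>0}\,(\sigma t+A\sigma^{-p})=c(p,A)\,t^{p/(1+p)},\qquad c(p,A):=(1+p)\,(A/p^p)^{1/(1+p)}. \tag{1.5}
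$$

We need three classical facts.

**Lemma 1.2 (Paley–Wiener).** *Let $H$ be a Hilbert space. Up to a constant factor, $F\mapsto\hat F$ is an isometry from $\{F:e^{(\nu_0-\sigma)t}F\in L^2(0,\infty;H)\}$ onto the $H$-valued Hardy space $\mathcal H^2(\operatorname{Re}s>\sigma)$.*

**Lemma 1.3 (Banach [13, Theorem 2.11]).** *The range of a bounded linear map between Banach spaces is either the whole target space or meagre in it.*

**Lemma 1.4 (Phragmén–Lindelöf).** *Let $0<\varphi<\pi/2$. Let $f$ be holomorphic near $\{|\arg\zeta|\le\varphi,\ |\zeta|\ge C_0\}$ and $O(e^{C|\zeta|})$ on this set. If $f$ has finite limits at infinity along both boundary rays, then these limits are equal.*

To see the last one, take $1<q<\pi/(2\varphi)$, integrate $\varepsilon\zeta^{q-1}e^{-\varepsilon\zeta^q}f(\zeta)$ along the boundary, and let $\varepsilon\to0$.

### 1.5. Organization

Section 2 constructs holomorphic solution operators for $P(s)$. Section 3 reduces (U) and (L) to statements about $P(s)$. Sections 4 and 5 treat the zero state and non-constant steady states, and Section 6 gives an example. A turning point estimate is proved in Appendix A.

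## 2. Principal operator

Let $I$ be a component of $\Omega\setminus\overline{\mathcal O}$. We identify $I$ with $(0,L)$ through the distance $r$ to its endpoint on $\partial\Omega$. On the right component, the substitution $r=1-x$ changes the coefficient $b$ into $-b(1-r)$. When working on $I$, we keep the letter $b$ for the transformed coefficient. So if $y_\infty>0$, then $b>0$ on the left (*inflow*) component and $b<0$ on the right (*outflow*) component.

For solutions of $P(s)W=0$, let $T_s(r,r')$ be the matrix taking $(W,W')(r')$ to $(W,W')(r)$. Set
$$T^*(s)=\max_{0\le r'\le r\le L}|T_s(r,r')|.$$

**Lemma 2.1.** *Let $\operatorname{Re}s\ge0$, $s\neq0$ and $n=\max\{|s|^{1/2},|s|^{-1/2}\}$.*

*(a) For $r'\le r$,*
$$|T_s(r,r')|\le n\exp\Big(K\operatorname{Re}(1/s)\int_{r'}^rb_-+Cn|r-r'|\Big).$$
*For $r\le r'$, the same bound holds with $\int_r^{r'}b_+$ as the integral.*

*(b) Let $s$ be small. Suppose that $r'\le r$ and $b>0$ on $[r',r]$, or that $r\le r'$ and $b<0$ on $[r,r']$. If $P(s)W=0$, then $Z=(\tau^{-1}W'+bW,\ \tau^{-1}W')$ satisfies*
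$$|Z(r)|\le|Z(r')|\exp\Big(C\int_{r'}^r\frac{dx}{b}\Big).$$

*Proof.* (a) The vector $Y=(nW,W')$ satisfies
$$Y_1'=nY_2,\qquad Y_2'=-\tau bY_2-n^{-1}\tau(a_s+b')Y_1.$$
We have $|\tau(a_s+b')|\le Cn^2$ and $\operatorname{Re}\tau=K\operatorname{Re}(1/s)-1/\eta$. Apply Gronwall's inequality to $|Y|^2$.

(b) If $\tau^{-1}P(s)W=e$, then

$$
Z_1'=-a_sW+e,\qquad Z_2'=-\tau bZ_2-(a_s+b')W+e,\qquad W=(Z_1-Z_2)/b. \tag{2.1}
$$

Take $e=0$, use $\operatorname{Re}\tau\ge-1/\eta$, and apply Gronwall's inequality in the direction from $r'$ to $r$. ∎

A *solution operator on $I$* is an operator $\mathcal R_I(s)\in\mathcal L(L^2(I),H^2(I))$ such that $W=\mathcal R_I(s)F$ satisfies $P(s)W=F$ and $W(0)=0$. The *sideways* operator $S(s)$ is the one with $W'(0)=0$. It is holomorphic for $s\ne0$, and Duhamel's formula gives

$$
\|S(s)\|_{L^2\to H^2}\le C|s|^{-1}T^*(s)\qquad\text{for }0<|s|\le1 . \tag{2.2}
$$

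This operator grows too fast as $s\to\infty$ to define a control. The next proposition repairs this without changing its growth at $s=0$.

**Proposition 2.2.** *Let $0<s_1\le1$. On each component $I$, let $\mathcal R_I(s)$ be a solution operator that is holomorphic near $\{\operatorname{Re}s\ge0,\ 0<|s|\le s_1\}$. Then there is a holomorphic map $\mathcal R:\mathbb C_+\to\mathcal L(L^2(\Omega),V)$ such that $P(s)\mathcal R(s)F=F$ on $\Omega\setminus\mathcal O$ and*
$$\|\mathcal R(s)F\|_s\le C\Lambda(\sigma)\|F\|\qquad\text{for }\operatorname{Re}s\ge\sigma>0,$$
*where*
$$\Lambda(\sigma):=\sup\Big(\{1\}\cup\big\{\|\mathcal R_I(s)\|_{L^2\to H^2}:\ I\text{ a component},\ \operatorname{Re}s\ge\sigma,\ |s|\le s_1\big\}\Big).$$

*Proof.* Fix $I$. Let $\Phi_s$ solve $P(s)\Phi_s=0$ with $\Phi_s(0)=0$ and $\Phi_s'(0)=1$. The solution operators on $I$ are exactly the maps $F\mapsto S(s)F+(d(s)F)\Phi_s$ with $d(s)\in L^2(I)^*$. Let $d_0(s)$ correspond to $\mathcal R_I(s)$.

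For $|s|\ge1$, the operator $P(s)$ differs from $\partial_r^2-s/\eta$ by a first order operator with bounded coefficients. Also, $\|W\|_{H^1}\le C|s|^{-1/2}\|W\|_s$. Hence there is $s_2>1$ such that, for $\operatorname{Re}s\ge0$ and $|s|\ge s_2$, the Dirichlet problem on $I$ is uniquely solvable with $\|W\|_s\le C\|F\|$. The corresponding functional $d_\infty(s)F=-(S(s)F)(L)/\Phi_s(L)$ is holomorphic near this set.

On $\mathbb C_+$, define $d=d_0$ for $|s|<s_1$, $d=0$ for $s_1<|s|<s_2$, and $d=d_\infty$ for $|s|>s_2$. Put
$$E(s)=\exp\big(-s^{2/3}-s^{-2/3}-K\|b\|_{L^1}/s\big).$$
Since $\operatorname{Re}s^{\pm2/3}\ge\frac12|s|^{\pm2/3}$, Lemma 2.1(a) shows that $\|E(s)\Phi_s\|_s$ is bounded on $\mathbb C_+$.

The jumps of $d/E$ across the two half circles extend holomorphically to neighbourhoods of slightly longer arcs. Let $\mathcal C(s)$ be the sum of their Cauchy integrals over these arcs. Then $\mathcal C$ has the same jumps as $d/E$. It is bounded on $\mathbb C_+$, because the arcs can be deformed and their endpoints lie outside $\overline{\mathbb C_+}$.

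Therefore $d-E\mathcal C$ is holomorphic on $\mathbb C_+$. Its solution operator differs from that of $d$ by $-(\mathcal C(s)F)E(s)\Phi_s$, and so it obeys the required bound on $I$.

Finally, extend the solutions from each component a short distance into $\mathcal O$. We use a fixed extension operator, with a cutoff, that is bounded on both $L^2$ and $H^2$. ∎

We shall also use Green's identity. If $\psi$ solves the adjoint equation

$$
\psi''-\tau b\psi'+\tau a_s\psi=0, \tag{2.3}
$$

then

$$
\psi\,P(s)W=\big(W'\psi-W\psi'+\tau bW\psi\big)'. \tag{2.4}
$$

## 3. Strong solutions with prescribed decay

The nonlinear term decays at nearly twice the rate of the solution. Its Laplace transform therefore stays bounded at $s=0$. Both results of this section rest on this fact.

### 3.1. Construction of the control

**Theorem 3.1.** *In the setting of Proposition 2.2, there are $\rho,C>0$ such that, whenever $\mathcal E(0)\le\rho$, a single control gives*
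$$\mathcal E(t)+\|u\|_{L^2(t,\infty;L^2)}\le C\sigma^{-1}\Lambda(\sigma)\,e^{-(\nu_0-\sigma)t}\,\mathcal E(0)$$
*for all $t\ge0$ and all $0<\sigma\le\nu_0/2$. In particular:*

*(a) If $\Lambda(\sigma)=O(e^{A\sigma^{-p}})$ as $\sigma\to0$ for every $A>A_*$, where $p,A_*>0$, then (U) holds with $\theta=p/(1+p)$ and $c_*=c(p,A_*)$.*

*(b) If $\Lambda(\sigma)=O(\sigma^{-M})$, then $y_\infty$ is stabilizable with loss $(1+t)^{M+1}$.*

*Proof.* Write $\nu=\nu_0-\sigma$. Let $\mathbb W_\nu$ be the space of $w$ with $e^{\nu t}w\in L^2(0,\infty;V)\cap H^1(0,\infty;L^2)$. Its norm controls $\sup_te^{\nu t}\|w(t)\|_{H^1}$.

**Step 1.** Given $F$ with $e^{\nu t}F\in L^2(0,\infty;L^2)$, define
$$\hat w_F=\tau\mathcal R\hat F,\qquad \hat v_F=-\frac{1}{\eta s}\mathcal R\hat F,\qquad \hat u_F=P\mathcal R\hat F-\hat F .$$
Then $\hat u_F$ is supported in $\overline{\mathcal O}$. Substitution shows that $(w_F,v_F,u_F)$ solves (1.2) with zero initial data and with $F$ in place of $N(w)$. For $\operatorname{Re}s\ge\sigma$ we have $|\tau|+|s|^{-1}\le C/\sigma$. So Lemma 1.2 and Proposition 2.2 give

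$$
\|w_F\|_{\mathbb W_\nu}+\|e^{\nu t}v_F\|_{H^1(0,\infty;V)}+\|e^{\nu t}u_F\|_{L^2(L^2)}\le C\sigma^{-1}\Lambda(\sigma)\|e^{\nu t}F\|_{L^2(L^2)} . \tag{3.1}
$$

These operators do not depend on $\sigma$. For real $F$, we replace the three functions by their real parts.

**Step 2.** We lift the initial data. Let $\chi_0,\chi_1$ be smooth and vanish for $t\ge1$, with $\chi_0(0)=1$, $\chi_1(0)=0$ and $\int_0^1e^{\lambda t}\chi_1\,dt=1$. Set
$$w^\flat=\chi_0(t)e^{t\partial_x^2}w(0)+\chi_1(t)h,$$
where $h\in V$ is chosen so that $v(0)+\int_0^1e^{\lambda t}w^\flat\,dt=0$. Then the solution of $v^\flat_t+\lambda v^\flat=w^\flat$ with $v^\flat(0)=v(0)$ vanishes for $t\ge1$.

Let $-F^\flat$ be the left side of the first equation of (1.2), evaluated at $(w^\flat,v^\flat)$. It vanishes for $t\ge1$. The norms of $w^\flat$, $v^\flat$ and $F^\flat$ appearing in (3.1) are at most $C\mathcal E(0)$.

**Step 3.** Since $H^1(\Omega)$ is an algebra, (1.3) gives, on the unit ball of $\mathbb W_{\nu_0/2}$,

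$$
\|e^{\nu_0t}(N(w_1)-N(w_2))\|_{L^2(L^2)}\le C\big(\|w_1\|_{\mathbb W_{\nu_0/2}}+\|w_2\|_{\mathbb W_{\nu_0/2}}\big)\|w_1-w_2\|_{\mathbb W_{\nu_0/2}} . \tag{3.2}
$$

For small $\rho$, the map $w\mapsto w^\flat+w_{F^\flat+N(w)}$ is thus a contraction on a ball of radius $C\mathcal E(0)$ in $\mathbb W_{\nu_0/2}$. Let $w$ be its fixed point and put $F=F^\flat+N(w)$. Then $(w,\,v^\flat+v_F,\,u_F)$ solves (1.2) with the given data.

By (3.2), $\|e^{\nu_0t}F\|_{L^2(L^2)}\le C\mathcal E(0)$. Hence (3.1) applies for every $\sigma\in(0,\nu_0/2]$, which proves the estimate. For large $t$, choose $\sigma$ as in (1.5) to get (a), and $\sigma=1/t$ to get (b). ∎

The operators of Step 1 are causal. So $u(t)$ depends only on the initial data and on the state up to time $t$.

### 3.2. A necessary condition for fast decay

Fix a component $I=(0,L)$, and let $0<R<L$, $0<p\le1$ and $A>0$. Let $X(R,p,A)$ be the space of all $h\in H^1_0(\Omega)$ with the following property. There are functions $W(s)\in H^2(0,R)$ and $G(s)\in H^1(0,R)$, holomorphic in $\{s\in\mathbb C_+:|s|<1\}$ and vanishing at $r=0$, such that

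$$
P(s)W=\tau(h+G),\qquad \|W(s)\|_{H^2}\le Ce^{A(\operatorname{Re}s)^{-p}},\qquad \|G'(s)\|_{L^2(0,r)}\le Cr^{1/2}\quad(0<r\le R). \tag{3.3}
$$

**Theorem 3.2.** *Let $A_*>0$. Suppose that for every $A\in(0,A_*)$ there is $R$ with $X(R,p,A)\ne H^1_0(\Omega)$. Then (L) holds with $\theta=p/(1+p)$ and $c_*=c(p,A_*)$.*

*Proof.* Fix $c<c_*$, and choose $0<A_1<A<A_*$ with $c<c(p,A_1)$. Call a solution *fast* if $\|w(t)\|_{H^1}=O(e^{-\nu_0t+ct^\theta})$.

**Step 1.** Consider a fast solution. By (1.2), the function $q=w-\eta v_{rr}$ satisfies
$$q_t+\nu_0q=\nu_0w-(bw)_r-g'(y_\infty)w+N(w)\qquad\text{on }I.$$
The right side is $O(e^{-3\nu_0t/4})$ in $L^2(I)$. Hence so are $q$ and $v_{rr}$.

Let $\chi$ be a smooth cutoff that equals $1$ on $[0,R]$ and vanishes near $L$. Then $e^{\nu_0t/2}\chi w$ solves a Dirichlet heat equation on $I$, with datum in $H^1_0(I)$ and source in $L^2(0,\infty;L^2(I))$. Therefore
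$$e^{\nu_0t/2}w\in L^2(0,\infty;H^2(0,R)).$$

Since $w$ is bounded, (1.3) gives
$$|\partial_rN(w)|\le C\big(|w||w_{rr}|+w_r^2+w^2(1+|y_\infty''|)\big).$$
Moreover, $|w_r|+|w|/r\le C\|w\|_{H^2(0,R)}$ on $(0,R)$. It follows that $N(w)$ vanishes at $r=0$ and that

$$
\int_0^\infty e^{\nu_0t}\|\partial_rN(w)\|_{L^2(0,r)}\,dt\le Cr^{1/2}\int_0^\infty e^{\nu_0t}\|w\|^2_{H^2(0,R)}\,dt\le Cr^{1/2}. \tag{3.4}
$$

**Step 2.** Take two fast solutions with the same $z_0$, possibly with different controls. Put
$$h=w_1(0)-w_2(0),\qquad W=\hat w_1-\hat w_2,\qquad G=\widehat{N(w_1)}-\widehat{N(w_2)}.$$
By (3.4), $G$ is holomorphic on $\mathbb C_+$ and satisfies its bound in (3.3). The function $W$ is also holomorphic there. By (1.5), with $\sigma=\operatorname{Re}s$,
$$\|W(s)\|_{H^1}\le C\int_0^\infty e^{-\sigma t+ct^\theta}dt\le Ce^{A_1\sigma^{-p}}\int_0^\infty e^{-(c(p,A_1)-c)t^\theta}dt .$$

As $v_1(0)=v_2(0)$, (1.4) gives $P(s)W=\tau(h+G)$ on $(0,R)$ for $\operatorname{Re}s>\nu_0$. By analytic continuation, this holds on $\mathbb C_+$. The equation bounds $W''$ at the cost of a factor $C/\sigma$, which is absorbed by passing from $A_1$ to $A$. Thus $h\in X(R,p,A)$.

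**Step 3.** The triples $(h,W,G)$ satisfying (3.3) form a real Banach space, normed by $\|h\|_{H^1}$ plus the best constants in (3.3). The space $X(R,p,A)$ is its image under the first projection. So it is meagre for a suitable $R$, by Lemma 1.3.

For fixed $z_0$, Step 2 shows that the data of all fast solutions lie in one translate of this meagre set. Taking a sequence $c\uparrow c_*$ completes the proof. ∎

## 4. Stabilizability around the zero state

For $a>0$, put $\omega=(aK/s)^{1/2}$. The following criterion holds for any steady state, and we use it again in Section 5.

**Proposition 4.1.** *Let $a>0$, $0<\varphi<\pi/2$ and $A<A'$. Suppose that, as $s=|s|e^{-i\varphi}\to0$, there are $r_s\in(0,R]$ with $|\omega|r_s\to\infty$, and solutions $\psi_s$ of (2.3) on $[0,r_s]$ with $\psi_s(0)=1$, such that*

1. *$|\psi_s(r_s)|+|\psi_s'(r_s)|\le Ce^{-A'(\operatorname{Re}s)^{-p}}$;*
2. *$|\psi_s(r)|\le Ce^{-c|\omega|r}$ on $[0,r_s]$, for some $c>0$;*
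3. *$\psi_s(x/|\omega|)\to\exp(ie^{i\varphi/2}x)$ for every $x\ge0$.*

*Then $X(R,p,A)\ne H^1_0(\Omega)$.*

*Proof.* Take $h\in H^1_0(\Omega)$ with $h(r)=r^{3/4}$ on $[0,R]$, and suppose that (3.3) holds. Integrate (2.4) over $(0,r_s)$. By condition 1, the boundary terms at $r_s$ are smaller than any power of $|s|$. Hence
$$f(s):=-\omega^{7/4}\tau^{-1}W'(s)\big|_{r=0}=\omega^{7/4}\int_0^{r_s}(r^{3/4}+G)\psi_s\,dr+o(1).$$

By (3.3), $|G|\le Cr$, so $G$ contributes $O(|\omega|^{-1/4})$. By conditions 2 and 3 and dominated convergence,
$$f(s)\to e^{7i\varphi/8}\int_0^\infty x^{3/4}\exp(ie^{i\varphi/2}x)\,dx=\Gamma(7/4)\,e^{7\pi i/8}.$$

On the conjugate ray we use the conjugate adjoint solutions, and find the different limit $\Gamma(7/4)e^{-7\pi i/8}$. But between the two rays, $f$ is holomorphic and $O(e^{C/|s|})$ for small $s$. This contradicts Lemma 1.4 in the variable $1/s$. ∎

**Theorem 4.2.** *Let $f_\infty=0$, $y_\infty=0$, $\delta\in\mathbb N$ and $L=\max\{x_1,1-x_2\}$.*

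*(a) If $\beta\gamma>\nu_0$, the optimal loss is*
$$\exp\bigg(\frac32\Big(\frac{\kappa(\beta\gamma-\nu_0)L^2}{4\eta^2}\,t\Big)^{1/3}\bigg).$$

*(b) If $\beta\gamma\le\nu_0$, the zero state is stabilizable with polynomial loss.*

*Proof.* Here $P(s)=\partial_r^2+\tilde\omega^2$, where $\tilde\omega^2=\tau(a+s)=aK/s+O(1)$ as $s\to0$.

(a) We may take $\tilde\omega=\omega+O(|s|^{1/2})$. Then $T^*(s)\le C|\omega|e^{L|\operatorname{Im}\omega|}$ on each component. For $s=|s|e^{-i\varphi}\in\mathbb C_+$,
$$(\operatorname{Im}\omega)^2=\frac{aK}{\operatorname{Re}s}\cdot\frac{(1-\cos\varphi)\cos\varphi}{2}\le\frac{aK}{8\operatorname{Re}s},$$
with equality at $\varphi=\pi/3$. By (2.2), Theorem 3.1(a) applies with $\mathcal R_I=S$, $p=1/2$ and $A_*=L(aK/8)^{1/2}$. This gives (U) with
$$c_*=c(\tfrac12,A_*)=\tfrac32(aKL^2/4)^{1/3}.$$

For (L), work on a component of length $L$ and let $A<A_*$. Choose $R<L$ and $A'$ with $A<A'<R(aK/8)^{1/2}$. Proposition 4.1 applies with $\varphi=\pi/3$, $r_s=R$ and $\psi_s=e^{i\tilde\omega r}$. Theorem 3.2 now gives (L).

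(b) If $a=0$, then $\tilde\omega$ and $S(s)$ are bounded near $s=0$. If $a<0$, the distance from $\tilde\omega^2$ to $[0,\infty)$ tends to infinity as $s\to0$ in $\overline{\mathbb C_+}$. So the Dirichlet solution operator exists for small $s$ and has norm $O(|s|^{-1})$. In both cases Theorem 3.1(b) applies. ∎

## 5. Stabilizability around a non-constant steady state

We begin with a bound that needs no assumption on the steady state or on the sign of $a$.

**Proposition 5.1.** *Every steady state is stabilizable with loss $\exp\big(2\sqrt{KB_*t}+Ct^{1/3}\big)$ for some $C>0$, where*
$$B_*=\alpha\max\Big\{\int_0^{x_1}(y_\infty^\delta)_-\,dx,\ \int_{x_2}^1(y_\infty^\delta)_+\,dx\Big\}.$$

*Proof.* Take $\mathcal R_I=S$. Since $\operatorname{Re}(1/s)\le1/\operatorname{Re}s$, Lemma 2.1(a) and (2.2) give
$$\Lambda(\sigma)\le C\exp\big(KB_*/\sigma+C\sigma^{-1/2}\big).$$
For large $t$, apply Theorem 3.1 with $\sigma=(KB_*/t)^{1/2}+t^{-2/3}$. ∎

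### 5.1. The control does not reach the outflow end

**Theorem 5.2.** *Let $\beta\gamma>\nu_0$, $x_2<1$ and $y_\infty>0$ in $\Omega$. Suppose that $\delta\ge2$ or that $y_\infty'(1)=0$. Then the optimal loss is*
$$\exp\bigg(\frac2\eta\Big(\alpha\kappa\,t\int_{x_2}^1y_\infty^\delta\,dx\Big)^{1/2}\bigg).$$

*Proof.* Property (U) follows from Proposition 5.1.

For (L), work on the outflow component, and put $m=-b$ and $B(r)=\int_0^rm$. Then $m\in C^1[0,L]$, $m>0$ on $(0,L]$, $m(0)=m'(0)=0$, and $B(L)=B_*$. Given $A<KB_*$, choose $R<L$ with $A<KB(R)$. By Theorem 3.2, it suffices to prove that $X(R,1,A)\ne H^1_0(\Omega)$.

**Step 1.** (Adjoint eigenfunctions.) Let $s>0$ be small, so that $\tau>0$ is large. Let $\psi$ solve (2.3) with $\psi(0)=0$ and $\psi'(0)=1$. The term $\tau m\psi'$ is a damping, so Gronwall's inequality gives

$$
\big|(\sqrt\tau\,\psi,\psi')(r)\big|\le e^{C\sqrt\tau\,r}. \tag{5.1}
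$$

The function $\phi=e^{\tau B/2}\psi$ satisfies
$$\phi''=U\phi,\qquad U=\tfrac14\tau^2m^2+\tfrac12\tau m'-\tau a_s .$$

Since $m(r)=o(r)$ and $m'(r)=o(1)$ as $r\to0$, we have $U=-\tau(a+o(1))$ on $[0,M\tau^{-1/2}]$ for every fixed $M$. By Sturm's comparison theorem, the number of zeros of $\phi$ in $(0,R)$ tends to infinity as $s\downarrow0$. This number is locally constant in $s$ as long as $\phi(R)\neq0$. Hence $\psi(R)=0$ along a sequence $s\downarrow0$. From now on, $s$ belongs to this sequence.

**Step 2.** (Localization.) Fix a small $\varepsilon>0$ and put
$$\phi_\varepsilon(r)=\exp\big(-\tfrac12(1-\varepsilon)\tau(B(r)-B(\varepsilon))\big).$$
For large $\tau$, we have $U>0$ and $\phi_\varepsilon''\le U\phi_\varepsilon$ on $[\varepsilon,R]$. As $\phi(R)=0$, the maximum principle gives $|\phi|\le|\phi(\varepsilon)|\phi_\varepsilon$ there. We combine this with (5.1) and let $\varepsilon\to0$ to obtain

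$$
|\psi(r)|\le e^{-\tau B(r)+o(\tau)}\qquad\text{uniformly on }[0,R]. \tag{5.2}
$$

Since $|\phi''|\le C\tau^2|\phi|$, we have $|\phi'(R)|\le C\tau\max_{[R-1/\tau,R]}|\phi|$. Therefore $|\psi'(R)|\le e^{-\tau B(R)+o(\tau)}$.

**Step 3.** Suppose that $h$ satisfies (3.3). By (2.4),
$$\tau\int_0^R(h+G)\psi\,dr=-W(R)\psi'(R).$$
Since $|W(R)|\le Ce^{A\tau/K}$, the right side is $O(e^{-c\tau})$, with $c>0$ independent of $h$.

Put $\Psi(r)=\int_r^R\psi$. Then $\int_0^R(h+G)\psi=\int_0^R(h'+G')\Psi$. Summing the last bound of (3.3) over dyadic intervals gives $\|r^{-1/4}G'\|\le C$. Hence

$$
\Big|\int_0^Rh'\Psi\,dr\Big|\le C_h\big(\|r^{1/4}\Psi\|+e^{-c\tau}\big). \tag{5.3}
$$

If $X(R,1,A)=H^1_0(\Omega)$, then $h'$ ranges over all of $L^2(0,R)$ in (5.3). The uniform boundedness principle then yields

$$
\|\Psi\|\le C\big(\|r^{1/4}\Psi\|+e^{-c\tau}\big). \tag{5.4}
$$

By (5.2), $\Psi$ is exponentially small in $\tau$ on $[\varepsilon,R]$, for every fixed $\varepsilon>0$. Choosing $C\varepsilon^{1/4}\le1/2$ in (5.4), we find that $\|\Psi\|$ is exponentially small.

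On the other hand, (5.1) and (2.3) give $|\psi''|\le C$ on $[0,1/\tau]$. So $\Psi''=-\psi'\le-1/2$ on this interval, which forces $\|\Psi\|\ge c\tau^{-5/2}$. This contradiction completes the proof. ∎

### 5.2. The control reaches the outflow end

Let $\delta\ge2$ and $p=(\delta-1)/(2\delta)$. For $\xi\ge0$ and $|\varphi|\le\pi/2$, let $\varrho(\xi,\varphi)$ be the largest real part of a root of

$$
\zeta^2+e^{i\varphi}(\xi^\delta\zeta+1)=0. \tag{5.5}
$$

Define
$$\mathcal I(\varphi)=\int_0^\infty\varrho(\xi,\varphi)_+\,d\xi,\qquad M_\delta=\max_{|\varphi|\le\pi/2}(\cos\varphi)^p\,\mathcal I(\varphi).$$

**Lemma 5.3.** *The constant $M_\delta$ is finite and positive, and it is attained at some $\varphi\in(0,\pi/2)$. For this $\varphi$, define $\xi_*>0$ by $\xi_*^\delta=\sin\varphi/\sqrt{\cos\varphi}$. Then $\varrho>0$ exactly on $[0,\xi_*)$. On $[0,\xi_*]$, the roots $\zeta_\pm$ of (5.5) are smooth and satisfy*
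$$\operatorname{Re}\zeta_+=\varrho,\qquad \operatorname{Re}(\zeta_+-\zeta_-)>0,\qquad \zeta_+(0)=-ie^{i\varphi/2}.$$

*Proof.* The product of the roots has modulus one, and their sum is $-e^{i\varphi}\xi^\delta$. Hence $\varrho\le2\xi^{-\delta}$. So $\mathcal I$ is finite and continuous. It is also even, and $\mathcal I(0)=0$.

Let $0<\varphi<\pi/2$. Then $\varrho(0,\varphi)=\sin(\varphi/2)>0$, which proves the first assertion. For large $\xi$, the roots are asymptotic to $-\xi^{-\delta}$ and $-e^{i\varphi}\xi^\delta$, so $\varrho<0$.

A root $\zeta=i\ell$ with $\ell$ real requires $\ell^2\cos\varphi=1$ and $\ell\sin\varphi=-\xi^\delta$, which forces $\xi=\xi_*$. This determines the sign of $\varrho$. Finally, $\operatorname{Re}(\zeta_+-\zeta_-)=2\varrho+\xi^\delta\cos\varphi>0$ on $[0,\xi_*]$, so the roots are simple and smooth there. ∎

**Theorem 5.4.** *Let $\beta\gamma>\nu_0$, $\delta\ge2$ and $\mathcal O=(x_1,1)$ with $x_1>0$. Suppose that $y_\infty>0$ in $\Omega$ and $y_\infty'(0)>0$. Then the optimal loss is*
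$$\exp\big(c(p,A_*)\,t^{(\delta-1)/(3\delta-1)}\big),\qquad\text{where}\quad p=\frac{\delta-1}{2\delta},\quad A_*=\frac{M_\delta\,(a/\alpha)^{1/\delta}(aK)^p}{y_\infty'(0)} .$$
*In particular, it does not depend on $x_1$.*

*Proof.* The only component is $I=(0,x_1)$. On it, $b\ge cr^\delta$, and $b(r)/r^\delta\to b_0:=\alpha y_\infty'(0)^\delta$ as $r\to0$. For $s=|s|e^{-i\varphi}\in\mathbb C_+$, set
$$\ell=\Big(\frac{a}{b_0|\omega|}\Big)^{1/\delta},\qquad k=|\omega|\ell=\Big(\frac a{b_0}\Big)^{1/\delta}\Big(\frac{aK\cos\varphi}{\operatorname{Re}s}\Big)^p,\qquad r=\ell\xi .$$

Then $k\,\mathcal I(\varphi)\le A_*(\operatorname{Re}s)^{-p}$, with equality for the angle of Lemma 5.3. As $s\to0$, we have $\ell\to0$ and $k\to\infty$. Moreover, uniformly in $\varphi$ and for bounded $\xi$,

$$
\frac{\tau a_s}{|\omega|^2}=e^{i\varphi}+o(1),\qquad \frac{\tau b}{|\omega|}=e^{i\varphi}\xi^\delta+o(1),\qquad \frac{\tau b'}{|\omega|^2}=o(1). \tag{5.6}
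$$

**Step 1.** (Upper bound.) Fix $\Xi>0$ and $\varepsilon>0$. If $P(s)W=0$, then on $[0,\Xi]$ the vector $Y=(W,W'/|\omega|)$ satisfies
$$\frac{dY}{d\xi}=k\big(\mathsf M+o(1)\big)Y,\qquad \mathsf M=\begin{pmatrix}0&1\\-e^{i\varphi}&-e^{i\varphi}\xi^\delta\end{pmatrix}.$$

The eigenvalues of $\mathsf M$ are the roots of (5.5). For each $(\xi,\varphi)$, Schur's triangular form and a diagonal scaling give an inner product in which $\operatorname{Re}\langle\mathsf MY,Y\rangle\le(\varrho+\varepsilon)\langle Y,Y\rangle$. For fixed $\Xi$ and $\varepsilon$, the resulting norms are uniformly equivalent.

Divide $[0,\Xi]$ into short intervals, whose number does not depend on $s$, and use one such norm on each. For $0\le r'\le r\le\ell\Xi$ and small $s$, this gives
$$\log|T_s(r,r')|\le k\big(\mathcal I(\varphi)+3\varepsilon\Xi\big)+O(\log|\omega|).$$
For $\ell\Xi\le r'\le r\le L$, Lemma 2.1(b) gives
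$$\log|T_s(r,r')|\le C(\ell\Xi)^{1-\delta}+O(\log|\omega|)\le C\,\Xi^{1-\delta}k+O(\log|\omega|).$$

Choosing first $\Xi$ large and then $\varepsilon$ small, we obtain $\log T^*(s)\le(A_*+o(1))(\operatorname{Re}s)^{-p}$. Since $p/(1+p)=(\delta-1)/(3\delta-1)$, property (U) follows from (2.2) and Theorem 3.1(a).

**Step 2.** (Lower bound.) Take $\varphi$ and $\xi_*$ from Lemma 5.3, and set $r_s=\ell\xi_*$. The function $\psi_s=\exp(-k\int_0^\xi\zeta)$ solves (2.3) if
$$\frac1k\frac{d\zeta}{d\xi}=\zeta^2+\frac{\tau b}{|\omega|}\zeta+\frac{\tau a_s}{|\omega|^2}.$$

Solve this equation backwards from $\zeta(\xi_*)=\zeta_+(\xi_*)$. By (5.6), the difference $e=\zeta-\zeta_+$ satisfies
$$\frac1k\frac{de}{d\xi}=(\zeta_+-\zeta_-)e+e^2+o(1)$$
as long as $|e|\le1$. Now $\operatorname{Re}(\zeta_+-\zeta_-)$ has a positive lower bound on $[0,\xi_*]$. So each small disc $\{|e|\le\varepsilon\}$ is invariant for decreasing $\xi$, once $s$ is small enough. Hence $\zeta$ exists on $[0,\xi_*]$ and converges uniformly to $\zeta_+$.

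We check the hypotheses of Proposition 4.1, for any $R<L$. First, $r_s\to0$ and $|\omega|r_s=k\xi_*\to\infty$. Condition 1 holds for every $A'<A_*$, because $\int_0^{\xi_*}\operatorname{Re}\zeta_+=\mathcal I(\varphi)$. Condition 2 holds because $\int_0^\xi\operatorname{Re}\zeta_+\ge c\xi$ on $[0,\xi_*]$. Condition 3 follows from $\zeta_+(0)=-ie^{i\varphi/2}$. Theorem 3.2 now gives (L). ∎

### 5.3. The classical Burgers–Huxley equation

If $\delta=1$ and the zeros of $y_\infty$ on $\partial\Omega$ are simple, the proofs of both lower bounds above break down. Away from resonance, the loss is in fact much smaller.

**Proposition 5.5.** *Let $\delta=1$. Let $y_\infty\in C^\infty(\overline\Omega)$ be positive in $\Omega$, with $y_\infty'(0)>0>y_\infty'(1)$, and assume the non-resonance condition*
$$\vartheta:=\frac{\beta\gamma-\nu_0}{\alpha|y_\infty'(1)|}\notin\{2,4,6,\dots\}.$$
*Then there are solution operators as in Proposition 2.2 with $\Lambda(\sigma)=O(\sigma^{-M})$ for some $M$.*

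The proof is given in Appendix A. Together with Theorem 3.1(b), it yields the following result.

**Theorem 5.6.** *Under the assumptions of Proposition 5.5, the steady state $y_\infty$ is stabilizable with polynomial loss.*

**Remark 5.7.** The upper bounds extend, with constants depending on the data, to every datum for which some control gives $\mathcal E(t)\to0$. One uses that control until $\mathcal E\le\rho$, and then switches to ours.

By [2, Theorem 5.5], this covers the case $z_0=0$ with $\|y_\infty\|_{H^2}$ and $\|y_0-y_\infty\|_{H^1}$ small. Proposition 5.1 then gives one control that achieves all rates below $\nu_0$. So in one dimension, the gap between $\lambda$ and $\nu_0$ in [2, Remark 5.7] is not a limitation of the equation. For $a>0$, Theorems 4.2, 5.2, 5.4 and 5.6 show that the zero and non-constant states do differ at the next order.

**Remark 5.8.** Our lower bounds concern generic data in $H^1_0(\Omega)$, and special data may decay faster. We do not determine the optimal loss for sign-changing steady states, for the resonant values of $\vartheta$, or in higher dimensions. We also do not determine the best power of $t$ in the polynomial cases.

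## 6. An example

Take $\alpha=\eta=\kappa=\lambda=1$, $\beta=6$ and $\gamma=1/2$, so that $\nu_0=2$ and $a=K=1$. Let $\mathcal O$ be the left or the right half of $\Omega$.

Around zero, the best decay is $\exp\big(-2t+(\tfrac34\,2^{-1/3}+o(1))t^{1/3}\big)$, for either half and every $\delta$.

Now choose $f_\infty$ so that $y_\infty=\sin\pi x$.

- For $\delta=2$ and $\mathcal O=(0,\frac12)$, the best decay is $\exp\big(-2t+(1+o(1))t^{1/2}\big)$.
- For $\delta=2$ and $\mathcal O=(\frac12,1)$, it is $\exp\big(-2t+(c_*+o(1))t^{1/5}\big)$, with $c_*=c(\tfrac14,M_2/\pi)$.
- For $\delta=1$ and either half, a decay $t^Me^{-2t}$ is achievable for some $M$.

Although the flow runs from left to right, for $\delta=2$ the downstream control is the better one. This is an effect of the negative effective viscosity near the critical rate.

## Appendix A. Proof of Proposition 5.5

Throughout, $s\neq0$ is small and $\operatorname{Re}s\ge0$. Put $\mu=1/\tau$ and $r_0=|\mu|^{1/2}$, and note that $\mu\sim s/K$.

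**Step 1.** On each component we have $|b|\ge cr$. Use Lemma 2.1(a) on $[0,r_0]$ and Lemma 2.1(b) on $[r_0,L]$. This bounds $|T_s(r,r')|$ by a power of $1/|s|$, for $r'\le r$ on the inflow component and for $r\le r'$ on the outflow component. On the inflow component we may therefore take $\mathcal R_I=S$.

On the outflow component, let $W_F$ solve $P(s)W_F=F$ with zero Cauchy data at $r=L$. We shall construct a solution $\Psi_s$ of $P(s)\Psi_s=0$ that is holomorphic in a punctured disc about $s=0$, has bounded Cauchy data at $L$, and satisfies

$$
|\Psi_s(0)|\ge c|s|^{C}\qquad\text{for small }s\ne0\text{ with }\operatorname{Re}s\ge0 . \tag{A.1}
$$

Then $\mathcal R_I(s)F=W_F-W_F(0)\Psi_s/\Psi_s(0)$ has the required properties.

**Step 2.** Put $m=-b$ and $m_1=m'(0)$, so that $\vartheta=a/m_1$. Define
$$\varkappa_0=\frac{a_s-m'}{m},\qquad \varkappa_{j+1}=\frac1m\Big(\varkappa_j'+\sum_{i=0}^j\varkappa_i\varkappa_{j-i}\Big).$$
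Each $r^{2j+1}\varkappa_j$ is smooth on $[0,L]$ and polynomial in $s$. Choose $C_0$ so that $|\varkappa_0|\le C_0/r$ and the growth factor in Lemma 2.1(b) is at most $(r'/r)^{C_0}$. Fix an integer $J\ge C_0+|\vartheta|$, and set
$$\widetilde W(r)=\exp\int_L^r\sum_{j=0}^J\mu^j\varkappa_j .$$

For $r_0\le r\le r'\le L$, the recursion gives
$$|\mu P(s)\widetilde W(r)|\le C(r_0/r)^{2J+2}|\widetilde W(r)|,\qquad |\widetilde W(r')/\widetilde W(r)|\le C(r'/r)^{C_0}.$$

Let $\Psi_s$ be the exact solution with the same Cauchy data at $L$ as $\widetilde W$. Apply Duhamel's formula to (2.1) for $\Psi_s-\widetilde W$. For $r\ge r_0$, this gives
$$|Z(r)|\le C|\widetilde W(r)|\int_r^L(r'/r)^{2C_0}(r_0/r')^{2J+2}\,dr'\le Cr(r_0/r)^{2J+2}|\widetilde W(r)|.$$
Consequently,

$$
|\Psi_s-\widetilde W|\le C(r_0/r)^{2J+2}|\widetilde W|\ \text{ on }[r_0,L],\qquad r_0|\Psi_s'(r_0)|\le C|\widetilde W(r_0)|. \tag{A.2}
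$$

**Step 3.** Put $H_s(\xi)=\Psi_s(r_0\xi)/\widetilde W(r_0)$. Since $|\widetilde W(r_0)|\ge cr_0^{C_0}$, the bound (A.1) follows if $H_s(0)$ stays away from zero.

Suppose instead that $H_s(0)\to0$ along a sequence $s\to0$. By (A.2), the Cauchy data of $H_s$ at $\xi=1$ are bounded. Along a subsequence, $\mu/|\mu|\to e^{-i\varphi}$ with $|\varphi|\le\pi/2$, and $H_s\to H$ locally uniformly on $[0,\infty)$, with $H(0)=0$. In the variable $\zeta=\sqrt{m_1}\,e^{i\varphi/2}\xi$, the limit solves Hermite's equation

$$
H_{\zeta\zeta}-\zeta H_\zeta+(\vartheta-1)H=0 . \tag{A.3}
$$

We use the following facts on the parabolic cylinder functions $D_\nu$ [12, §§12.2, 12.9].

- The function $H_1=e^{\zeta^2/4}D_{\vartheta-1}(\zeta)$ solves (A.3), and $H_1(0)=2^{(\vartheta-1)/2}\sqrt\pi/\Gamma(1-\vartheta/2)$.
- For $|\arg\zeta|\le\pi/4$, its asymptotic expansion is the unique formal solution of the form $\zeta^{\vartheta-1}(1+\sum_{j\ge1}c_j\zeta^{-2j})$.
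- On each ray of this sector, a second solution satisfies $H_2\sim\zeta^{-\vartheta}e^{\zeta^2/2}$.

The functions $\widetilde W(r_0\xi)/\widetilde W(r_0)$ converge to the approximate solution of (A.3) built by the same recursion. Up to a non-zero factor, this agrees with the formal solution to relative order $O(\xi^{-2J-2})$. So (A.2) gives
$$H-C_1H_1=O(\xi^{\vartheta-2J-3})\quad\text{as }\xi\to\infty,\qquad\text{for some }C_1\ne0 .$$

Since $J\ge|\vartheta|$ and $\operatorname{Re}\zeta^2\ge0$, this difference is both $o(|H_1|)$ and $o(|H_2|)$. The ratio $H_2/H_1$ has no finite non-zero limit, so the only solution of (A.3) with this property is zero. Thus $H=C_1H_1$.

By the non-resonance condition, $H_1(0)\ne0$. This contradicts $H(0)=0$, and proves (A.1) and the proposition. ∎
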